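# Approximation error for the moving least-squares learning with polynomials of high degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much worse the moving least-squares (MLS) method can approximate a regression function than the ordinary least-squares method with the same polynomials. Let $d$ be the dimension of the polynomial space, and let the distribution and the window width be arbitrary. For the Gaussian weight in one variable, we prove that the worst ratio of the two errors lies between constant multiples of $\log d/\log\log d$ and $\log d$. In two or more variables it has exact order $\sqrt d$. Gaussian decay is critical on the line: for the weights $\exp(-|x-t|^\beta)$, $\beta=4,6,\dots$, the ratio is $d^{(\beta-2)/(2\beta-2)}$ up to logarithmic factors.

**MSC:** 68T05; 41A10; 42C05; 62G08

**Keywords:** Moving least-squares; Approximation error; Gaussian weight; Orthogonal polynomials

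## 1 Introduction

The least-squares (LS) method selects the best approximation from a given function space. The moving least-squares (MLS) method, which goes back to McLain [1], repeats the fit at every point with weights that favor the nearby data. One might expect this extra freedom to reduce the error. However, MLS is not an orthogonal projection, and the error can increase.

We work in the regression framework of [6–8]. Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a probability measure on $X\times\mathbb R$ with bounded outputs, marginal $\rho_X$, and regression function $f_\rho(x)=\int y\,d\rho(y|x)$. The hypothesis space $\mathcal H$ consists of the polynomials of degree at most $k$, and $d=\dim\mathcal H$. For a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ and a window width $\sigma>0$, the algorithm is

$$f_{\mathbf z}(x)=f_{\mathbf z,\sigma,x}(x),\qquad f_{\mathbf z,\sigma,x}=\arg\min_{f\in\mathcal H}\frac1m\sum_{i=1}^m\Phi\Big(\frac x\sigma,\frac{x_i}\sigma\Big)(f(x_i)-y_i)^2. \tag{1.1}$$

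The weight function $\Phi\ge0$ satisfies, for some $q>n+1$ and $c_q,\tilde c_q>0$,

$$\int\Phi(x,t)\,dt=1,\qquad \Phi(x,t)\ge c_q\ \text{ if }|x-t|\le1,\qquad \Phi(x,t)\le\frac{\tilde c_q}{(1+|x-t|)^{q}}. \tag{1.2}$$

Replacing the sample average in (1.1) by the integral against $\rho$ defines the target function $f_{\mathcal H}$. By (1.2), its values on the support of $\rho_X$ do not depend on the choice of minimizers.

Guo and Ye [8] obtained learning rates for (1.1) with $\alpha$-mixing samples. They assume $f_\rho\in\mathcal H$, which makes $f_{\mathcal H}=f_\rho$. Our task is to find what replaces this identity when $f_\rho\notin\mathcal H$.

**Definition 1.1** Let $\Lambda_d(\Phi)$ be the smallest constant such that, for all $X$, $\rho$, and $\sigma$,

$$\|f_{\mathcal H}-f_\rho\|_{\rho_X}\le\Lambda_d(\Phi)\inf_{f\in\mathcal H}\|f-f_\rho\|_{\rho_X}.$$

The known error bounds for MLS concern a fixed hypothesis space. Those of Levin [2] and Wendland [3] use quasi-uniform points. Lipman [4] showed that irregular points can inflate the Lebesgue constant, and random points are treated in [5]. The constants in the learning theory of [6–8] depend on $\mathcal H$ and on regularity conditions for $\rho_X$. Huang and Chen [9] observed that the usual coefficient of determination of a local polynomial fit can be negative. For degree zero, the spectrum of the smoother is studied in [10]. To our knowledge, the growth of $\Lambda_d$ has not been studied, and nothing better than the elementary bound $C\sqrt d$ was available for the weights considered here.

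Our upper bound rests on the fact that, on the line, the weighted polynomial spaces at nearby centers are almost nested. We prove this by adapting the proof of de Branges' ordering theorem [11], and then use the method of Kolmogorov, Seliverstov, and Plessner [12, Chap. XIII].

In Sect. 2 we state the results and decompose the MLS operator into blocks. Section 3 estimates one block. Section 4 proves the main results.

## 2 Main results and operator decomposition

Let $\Phi_\beta(x,t)$ be the normalized multiple of $\exp(-|x-t|^\beta)$. The positive constants $c,C$ depend only on $n$ and the weight, and $k$ is sufficiently large throughout.

**Theorem 2.1** *For the Gaussian weight and $n=1$,*

$$c\,\frac{\log d}{\log\log d}\le\Lambda_d(\Phi_2)\le C\log d.$$

**Theorem 2.2** *Let $n=1$.*

(i) *If $\beta\ge4$ is an even integer and $\gamma=(\beta-2)/(2\beta-2)$, then*

$$c\,d^\gamma/\log d\le\Lambda_d(\Phi_\beta)\le C\,d^\gamma\log d.$$

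*The lower bound holds for every real $\beta>2$.*

(ii) *Suppose that $\Phi(x,t)=\varphi(x-t)$ satisfies (1.2), where $\varphi$ is continuous and positive on an interval $(-a,a)$ and vanishes outside $[-a,a]$. Then*

$$c\sqrt{d/\log d}\le\Lambda_d(\Phi)\le C\sqrt d.$$

**Theorem 2.3** *If $n\ge2$ and $\beta>1$, then $c\sqrt d\le\Lambda_d(\Phi_\beta)\le C\sqrt d$.*

Part (ii) covers the uniform, Epanechnikov, and tricube weights. We have not closed the gaps of logarithmic type in Theorems 2.1 and 2.2. The lower bounds use measures with atoms of very unequal masses.

*Remark 2.1* A stationary $\alpha$-mixing sequence is ergodic. Hence, for $\Phi_\beta$ and fixed $k,\sigma$, the coefficients of the normal equations of (1.1) converge uniformly in $x$, and $\|f_{\mathbf z}-f_{\mathcal H}\|_{\rho_X}\to0$ almost surely. So $\Lambda_d$ is the best distribution-free leading constant in an oracle inequality for (1.1). Theorem 2.1 also applies to empirical measures. For every univariate sample, the residual sum of squares of Gaussian MLS is at most $C\log^2d$ times that of LS.

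By scaling we take $\sigma=1$. Write $\mu=\rho_X$, and let $T$ be the linear map $f_\rho\mapsto f_{\mathcal H}$ on $L^2(\mu)$.

**Proposition 2.1** *We have $\Lambda_d=\sup_\mu\|I-T\|\le C\sqrt d$. For $\Phi_\beta$, the supremum may be restricted to finitely supported measures.*

*Proof* The identity holds because $T$ reproduces $\mathcal H$. Tile $\mathbb R^n$ by cubes $Q$ of diameter one. Let $k_Q$ be the sum of the squares of an orthonormal basis of the image of $\mathcal H$ in $L^2(Q,\mu)$, so that $\int_Qk_Q\,d\mu\le d$. For almost every $x\in Q$, the polynomial $p$ fitted to $f$ at $x$ satisfies

$$p(x)^2\le k_Q(x)\int_Qp^2\,d\mu\le c_q^{-1}k_Q(x)\int\Phi(x,u)f(u)^2\,d\mu(u).$$

Integrating and using $\sum_Q\sup_{x\in Q}\Phi(x,u)\le C$ gives $\|T\|\le C\sqrt d$.

For the last statement, let $T_m$ belong to the empirical measure of independent points $x_1,\dots,x_m$ drawn from $\mu$. The law of large numbers gives $T_mf(x_1)\to Tf(x_1)$ almost surely. A bound $\Lambda$ for finitely supported measures implies $\mathbb E(f-T_mf)(x_1)^2\le\Lambda^2\|f\|^2$ by symmetry. Fatou's lemma finishes the proof. □

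From now on $\mu$ has finite support $S$ and masses $\mu_u$. Its total mass is immaterial. We identify $f$ with $(\sqrt{\mu_u}f(u))\in\ell^2(S)$ and write $\delta_u$ for the coordinate vectors. Put $w_x(u)=\Phi(x,u)/\Phi(x,x)$, and let $P_x$ be the orthogonal projection onto

$$V_x=\big\{(p(u)\sqrt{w_x(u)\mu_u})_{u\in S}:p\in\mathcal H\big\}.$$

Then $T$ has the matrix

$$T(x,u)=P_x(x,u)\sqrt{w_x(u)}. \tag{2.1}$$

Now let $n=1$ and let $\beta\ge2$ be even. We may assume $|S|>d$, since otherwise $T=I$. Set

$$L=\log d,\qquad R=d^{1/(\beta-1)}.$$

Let $z_j(x)$ be the zeros of the orthogonal polynomial of degree $d-1$ for $w_x\mu$. Markov's theorem [13, Theorem 7.1.1] says that these zeros increase with $x$ when $\partial_x\log w_x(u)$ increases with $u$, as it does here. Thus

$$s(x)=\sum_j\arctan(z_j(x)/R)$$

is continuous and nondecreasing, with total increase at most $\pi d$.

**Definition 2.1** A *block* is an interval $J\subset[0,1]$ of length at most $R^{2-\beta}$ on which $s$ increases by at most $R$. Its operator is

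$$U_J(x,u)=T(x,u)\sqrt{1+u^2},\qquad x\in S\cap J,\ u\in S.$$

We can divide $[0,1]$ into at most $C(R^{\beta-2}+d/R)\le Cd^{2\gamma}$ blocks, where $\gamma=0$ for $\beta=2$. The same applies after any integer translation, and $\sum_{j\in\mathbb Z}(1+(u-j)^2)^{-1}\le C$. Therefore

$$\sup_\mu\|T\|\le Cd^\gamma\sup_{\mu,J}\|U_J\|. \tag{2.2}$$

## 3 Estimates for the block operators

This section proves the following bound, for $n=1$ and even $\beta\ge2$.

**Proposition 3.1** *Every block satisfies $\|U_J\|\le CL$.*

For $u\in S\cap[0,1]$, put $\lambda_u=e\,\mu_uk_{[0,1]}(u)$. If $x\in[0,1]$, then $e^{-1}\le w_x\le1$ on $[0,1]$. Hence

$$P_x(u,u)\le\lambda_u,\qquad\sum_u\lambda_u\le ed,\qquad\|U_J\|_{\rm HS}^2\le Cd. \tag{3.1}$$

Let $\mathbb D_t=\{z\in\mathbb C:|z|<t\}$ and $\omega(z)=d+1/|\operatorname{Im}z|$. The mean of $\log\omega$ over any disc of radius at least one is at most $CL$. The function $\sqrt{w_x(z)}=\exp(-(z-x)^\beta/2)$ is entire. Let $K_x$ be the reproducing kernel of $\mathcal H$ in $L^2(w_x\mu)$, and put

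$$\kappa_x(z)=\big(K_x(z,\bar z)\,|w_x(z)|\big)^{1/2}.$$

This is the maximum of $|p(z)\sqrt{w_x(z)}|$ over complex polynomials of degree less than $d$ with norm one in $L^2(w_x\mu)$.

We first normalize the Christoffel–Darboux formula. The matrix $(E_x,\Psi_x)$ below is a form of the one introduced in [14].

**Lemma 3.1** *There are real polynomials $A_x,B_x$, the zeros of $A_x$ being the $z_j(x)$, such that*

$$a_x=A_x\sqrt{w_x},\qquad E_x=\sqrt{w_x}\binom{A_x}{B_x},\qquad\Psi_x(z)=\frac1{\sqrt{w_x(z)}}\sum_u\frac{\mu_u\sqrt{w_x(u)}\,E_x(u)}{u-z}$$

*satisfy $\det(E_x,\Psi_x)=1$ and*

$$P_x(y,u)=\sqrt{\mu_y\mu_u}\,\frac{\det(E_x(y),E_x(u))}{u-y},\qquad\sum_u\frac{\mu_u|E_x(u)|^2}{1+u^2}=1. \tag{3.2}$$

*The quotient is read as a limit when $u=y$. On $\mathbb D_{5R}\setminus\mathbb R$, each of $|E_x|/|a_x|$, $|a_x||\Psi_x|$, and $\kappa_x/|a_x|$ lies between $\omega^{-C}$ and $\omega^C$.*

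*Proof* We omit the index $x$. The Christoffel–Darboux formula reads

$$K(u,v)=\frac{B(u)A(v)-A(u)B(v)}{u-v},$$

where $A$ is orthogonal of degree $d-1$. With $b=B/A$ it gives $K(z,\bar z)=|A(z)|^2\operatorname{Im}b(z)/\operatorname{Im}z$. So $b$ maps the upper half-plane into itself.

Replacing $(A,B)$ by $(tA,t^{-1}B+t'A)$, with suitable real $t,t'$, we arrange that $b(i)=i$. Then

$$K(u,i)=A(i)\,\frac{B(u)-iA(u)}{u-i}.$$

Its squared norm is $K(i,-i)=|A(i)|^2$, which proves (3.2). Reproducing the constant function gives $\det(E,\Psi)=1$.

By orthogonality,

$$g(z):=\int\frac{A^2w\,d\mu}{u-z}=A(z)\int\frac{Aw\,d\mu}{u-z}.$$

Hence $E=a(1,b)^{\mathsf T}$ and $\Psi=a^{-1}(g,1+bg)^{\mathsf T}$. Reproducing $A$ at $i$ gives $\int A(B-iA)(u-i)^{-1}w\,d\mu=1$. The imaginary part of this identity shows that

$$g(i)=\int\frac{A(B+iA)}{1+u^2}\,w\,d\mu,$$

so $|g(i)|\le1$. The function $g$ also preserves the upper half-plane. The Herglotz representation now gives

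$$|b|+|g|\le C\,\frac{1+|z|^2}{|\operatorname{Im}z|},\qquad\frac{\operatorname{Im}b}{\operatorname{Im}z}\ge\frac c{1+|z|^2}.$$

Together with $|E||\Psi|\ge1$ and $R\le d$, these imply the last statement. □

For two points $x,x'$ of one block, define

$$h(z)=\log|a_{x'}(z)/a_x(z)|.$$

This function is harmonic off the real axis, and $h(\bar z)=h(z)$. The next lemma says that near the origin it essentially has one sign.

**Lemma 3.2** *Either $h\ge-C\log\omega$ throughout $\mathbb D_L\setminus\mathbb R$, or $h\le C\log\omega$ throughout that set.*

*Proof* We may assume $x<x'$. Put $\xi=\sum_j\mathbf 1_{[z_j(x),z_j(x')]}$. Up to an additive constant, $\log|A_{x'}/A_x|$ is the real part of $\int\xi(t)(t-z)^{-1}dt$. The measure $d\nu=R\xi(t)(t^2+R^2)^{-1}dt$ has mass $s(x')-s(x)\le R$. On $\mathbb D_{4R}$, the weights contribute at most $C|x-x'|R^{\beta-1}\le CR$ to $|h|$. Consequently,

$$|h(z)-h(iR)|\le CR+CR\int\frac{d\nu(t)}{|t-z|},\qquad z\in\mathbb D_{4R}. \tag{3.3}$$

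The functions $|t-z|^{-1}$ are uniformly bounded in the normable space $L^{2,\infty}(\mathbb C)$. Thus

$$\operatorname{area}\{z\in\mathbb D_{4R}:|h(z)-h(iR)|>\tau\}\le CR^4/\tau^2. \tag{3.4}$$

Let $M_\pm$ be the mean of $h^\pm=\max(\pm h,0)$ over $\mathbb D_{4R}$. If $|h(iR)|\le R$, both means are at most $CR$. Otherwise (3.4) bounds one by $C|h(iR)|$ and the other by $CR^2/|h(iR)|$. In either case,

$$M_+M_-\le CR^2. \tag{3.5}$$

Consider the matrices $G_+=E_{x'}\Psi_x^{\mathsf T}$ and $G_-=E_x\Psi_{x'}^{\mathsf T}$. By Lemma 3.1,

$$\omega^{-C}e^{\pm h}\le\|G_\pm\|\le\omega^Ce^{\pm h}.$$

Their poles are simple and real. By (3.2), the norms of the residues in $[-5R,5R]$ sum to at most $1+25R^2$. Subtracting these principal parts gives analytic functions $F_\pm$ on $\mathbb D_{5R}$ with

$$\|F_\pm\|\le\omega^Ce^{h^\pm},\qquad e^{\pm h}\le\omega^C(1+\|F_\pm\|). \tag{3.6}$$

Set $v_\pm=(\log\|F_\pm\|-C'L)^+$, where $C'$ is a large constant. These functions are continuous and subharmonic. The submean inequality gives $v_\pm\le CM_\pm$ on $\mathbb D_{2R}$. Also, (3.6) gives $v_+v_-=0$ wherever $|\operatorname{Im}z|\ge1$.

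We use the Carleman–Tsuji inequality [15, Theorem III.67]. For a continuous subharmonic function $v\ge0$, let $\theta(t)$ be the angular measure of $\{v>0\}$ on $|z|=t$, with $\theta(t)=\infty$ if this set is the whole circle. Then

$$\sup_{\mathbb D_L}v\le C\exp\Big(-\pi\int_{2L}^R\frac{dt}{t\theta(t)}\Big)\sup_{\mathbb D_{2R}}v.$$

For $v_+$ and $v_-$, the two sets overlap in angular measure at most $C/t$. Hence

$$1/\theta_+(t)+1/\theta_-(t)\ge2/\pi-C/t.$$

This also holds if one set is the whole circle, since the other then has measure at most $C/t$. Multiplying the two Carleman–Tsuji inequalities and using (3.5), we obtain

$$\sup_{\mathbb D_L}v_+\cdot\sup_{\mathbb D_L}v_-\le C(L/R)^2M_+M_-\le CL^2.$$

So one of $F_\pm$ is bounded by $d^C$ on $\mathbb D_L$, and (3.6) proves the lemma. □

We now order the points of a block. With large constants $Q_1,Q_2$ to be chosen, put

$$r=(Q_1L)^{1/\beta},\qquad D=Q_2L,\qquad\ell(x)=\log|a_x(ir)|.$$

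Then $r=o(L)$ and $h(ir)=\ell(x')-\ell(x)$. By Lemma 3.2, one of the functions $v=C_1L\pm h$ is positive on $\mathbb D_L\cap\{\operatorname{Im}z>d^{-6}\}$. Harnack's inequality gives

$$c\,\frac{|\operatorname{Im}z|}r\,v(ir)\le v(z)\le C\,\frac r{|\operatorname{Im}z|}\,v(ir),\qquad|z|\le4r,\quad|\operatorname{Im}z|\ge2d^{-6}. \tag{3.7}$$

All constants so far are independent of $Q_1$ and $Q_2$.

**Lemma 3.3** *The constants $Q_1,Q_2$ can be chosen so that, if $x,x'\in S\cap J$ and $\ell(x')-\ell(x)\ge D$, then*

$$\Big|(U_JU_J^*)(x,x')-\sqrt{1+x'^2}\,U_J(x,x')\Big|\le\frac{\sqrt{\lambda_x\lambda_{x'}}}d.$$

*Proof* Put $\lambda=\sqrt{\lambda_x\lambda_{x'}}$, $\eta=(I-P_{x'})\delta_{x'}$, and $\chi(z)=(1+z^2)\sqrt{w_x(z)w_{x'}(z)}$. The quantity to be bounded is

$$\Big|\sum_u\chi(u)c_u\Big|,\qquad c_u=P_x(x,u)\eta(u).$$

By (3.1), every unit vector $v$ in $V_x$ or $V_{x'}$, real or complex, satisfies $\sum_u|v(u)\eta(u)|\le2\sqrt{\lambda_{x'}}$. In particular, $\sum|c_u|\le2\lambda$.

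Define

$$F(z)=\sqrt{\mu_xw_x(z)}\,K_x(x,z),\qquad G(z)=\frac1{\sqrt{w_{x'}(z)}}\sum_u\frac{\eta(u)\sqrt{w_{x'}(u)\mu_u}}{u-z}.$$

The principal parts of $FG$ are $c_u/(u-z)$, and $|F|\le\sqrt{\lambda_x}\,\kappa_x$. Since $\eta\perp V_{x'}$, every polynomial $p$ of degree less than $d$ satisfies

$$p(z)\sqrt{w_{x'}(z)}\,G(z)=\sum_u\frac{\eta(u)p(u)\sqrt{w_{x'}(u)\mu_u}}{u-z}.$$

Choosing $p$ extremal for $\kappa_{x'}(z)$, we find

$$|FG|\le\frac{2\lambda\,\kappa_x}{\kappa_{x'}|\operatorname{Im}z|}\le\lambda\,\omega^Ce^{-h}. \tag{3.8}$$

For large $Q_2$, the inequality $h(ir)\ge D$ forces the first alternative of Lemma 3.2. So $|FG|\le\lambda\omega^C$ on $\mathbb D_L$. After its principal parts in $\mathbb D_L$ are subtracted, $FG$ becomes analytic and obeys a bound of the same form. By the submean inequality for its logarithm, this analytic part is at most $\lambda d^C$ on $\mathbb D_{L/2}$. The principal parts are locally integrable, so

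$$\int_{\mathbb D_{2r}}|FG|\,dA\le\lambda d^{C_2}, \tag{3.9}$$

where $C_2$ is independent of $Q_1,Q_2$.

Take a smooth cutoff $0\le\zeta\le1$ supported in $\mathbb D_{2r}$, equal to one on $\mathbb D_r$, with $|\bar\partial\zeta|\le1$. The Cauchy–Pompeiu formula gives

$$\sum_u\zeta(u)\chi(u)c_u=\frac1\pi\int\bar\partial\zeta\;\chi FG\,dA.$$

There is $\varepsilon=\varepsilon(\beta)>0$ such that $|\chi|\le d^{-Q_1/3}$ on $\{r\le|z|\le2r,\ |\operatorname{Im}z|\le\varepsilon r\}$. The same bound holds for real $|z|\ge r$. By (3.9), a large $Q_1$ makes this part of the integral, together with $\sum(1-\zeta)|\chi c_u|$, at most $\lambda/(2d)$.

On the remaining part, $|\chi|\le d^{3^\beta Q_1}$, while (3.7) gives $h\ge(c\varepsilon Q_2-C_1)L$. By (3.8), a large $Q_2$ bounds this part by $\lambda/(2d)$ as well. □

We fix these constants, taking $Q_1\ge4$.

**Lemma 3.4** *If $\ell$ varies by at most $D$ on $\mathcal C\subset S\cap J$, then the rows of $U_J$ indexed by $\mathcal C$ form a matrix of norm at most $CL$.*

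*Proof* Fix $x_0\in\mathcal C$. For $x\in\mathcal C$, let $h$ correspond to the pair $x_0,x$, and define

$$M_x=(E_x,\Psi_x)(E_{x_0},\Psi_{x_0})^{-1}.$$

At an atom $u$, subtracting $\mu_u/(u-z)$ times the first column from the second removes the pole from both matrices and leaves $M_x$ unchanged. So $M_x$ is entire. Moreover,

$$\det M_x=1,\qquad E_x=M_xE_{x_0},\qquad\|M_x^{\pm1}\|\le\omega^Ce^{|h|}.$$

By (3.7), $|h|\le CLr/|\operatorname{Im}z|$ on $\mathbb D_{4r}$ outside the strip $|\operatorname{Im}z|<2d^{-6}$. Next, (3.3) gives $|h(iR)|\le D+CR^2$. With (3.4), this bounds the integral of $|h|$ over the strip inside $\mathbb D_{4r}$ by $CR^2\sqrt{rd^{-6}}\le C$. The mean of $|h|$ over $\mathbb D_{4r}$ is therefore at most $CL^2$. By subharmonicity, $\|M_x^{\pm1}\|\le e^{CL^2}$ on $\mathbb D_{2r}$.

Formula (3.2) yields

$$(P_x-P_{x_0})(y,u)=\sqrt{\mu_y\mu_u}\,\det\big(E_{x_0}(y),N_x(y,u)E_{x_0}(u)\big),$$

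where $N_x(y,u)=(M_x(y)^{-1}M_x(u)-I)/(u-y)$. This entire function is bounded by $e^{CL^2}$ for $|y|,|u|\le r$. Its Taylor polynomial in $y$, of some degree $N\le CL^2$, approximates it within $1/r$ for $|y|\le1$, $|u|\le r$.

Let $W\subset\ell^2(S\cap[0,1])$ be spanned by the two components of $y^j\sqrt{\mu_y}E_{x_0}(y)$, $0\le j\le N$. This space is independent of $x$, and $\dim W\le CL^2$.

Take a unit vector $f$ and put

$$f_x(u)=\mathbf 1_{|u|\le r}\sqrt{(1+u^2)w_x(u)}\,f(u).$$

By the Taylor approximation and (3.2), the restriction of $(P_x-P_{x_0})f_x$ to $[0,1]$ is a vector of $W$ plus an error bounded pointwise by $C\sqrt{\mu_y}|E_{x_0}(y)|$. Both the restriction and the error have norm at most $C$, and hence so does the vector of $W$. If $P_W$ is the projection onto $W$, it follows that

$$\sum_{x\in\mathcal C}|((P_x-P_{x_0})f_x)(x)|^2\le C\sum_{x\in\mathcal C}\big(P_W(x,x)+\mu_x|E_{x_0}(x)|^2\big)\le CL^2.$$

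Minkowski's inequality gives

$$\Big(\sum_{x\in\mathcal C}|(P_{x_0}f_x)(x)|^2\Big)^{1/2}\le\|f_0\|+\int_0^1\|\partial_tf_t\|\,dt\le C.$$

Finally, $(1+u^2)w_x(u)\le1/d$ for $|u|>r$. By (3.1), the omitted columns have bounded Hilbert–Schmidt norm. □

*Proof of Proposition 3.1* Divide $S\cap J$ into the classes $\mathcal C_j=\{x:jD\le\ell(x)<(j+1)D\}$. It suffices to treat the matrix $U$ formed by the rows with $j$ of one parity. By Lemmas 3.3 and 3.4 and (3.1),

$$\|U\|^2=\|UU^*\|\le CL^2+2\|\Delta\|.$$

Here $\Delta$ is the strictly upper block-triangular part, in the order of the classes, of the square matrix $(\sqrt{1+x'^2}\,U(x,x'))$.

Matsaev's theorem [16, Chap. III] states that such a truncation has norm at most $Cp$ on the Schatten class $S_p$, for $2\le p<\infty$. Taking $p=L$ and using (3.1), we get

$$\|\Delta\|\le CL\|U\|^{1-2/L}\|U\|_{\rm HS}^{2/L}\le CL(1+\|U\|).$$

Thus $\|U\|^2\le CL^2+CL\|U\|$, and $\|U\|\le CL$. □

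## 4 Proofs of the main results

All the upper bounds follow from Proposition 2.1, (2.2), and Proposition 3.1. For the lower bounds it suffices to make $\|T\|$ large.

Call an ordered orthonormal basis $v_1,\dots,v_N$ of $\mathbb R^N$ *admissible* if, after changing the signs of some coordinates, the spaces $\operatorname{span}(v_1,\dots,v_j)$ are simultaneous limits of spaces

$$\{(\sqrt{\nu_i}\,p(t_i))_{i=1}^N:\deg p<j\},$$

with distinct real $t_i$ and positive $\nu_i$. We first show that remote atoms can prescribe the effective degree of the Gaussian fit separately at each point.

**Lemma 4.1** *Let $n=1$ and $N^2\le d$. For an admissible basis and any map $j$ from $\{1,\dots,N\}$ to itself, the operator*

$$f\longmapsto\Big(\sum_{i\le j(l)}\langle f,v_i\rangle v_i(l)\Big)_{l=1}^N \tag{4.1}$$

*has norm at most $1+\Lambda_d(\Phi_2)$.*

*Proof* Signs do not affect the norm. By continuity we may assume that the basis comes from a measure with atoms $t_1<\dots<t_N$.

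We add atoms at points $s=\pm Y\theta$, with distinct $\theta\in[1,2]$ and $Y\to\infty$. Each receives a switching time $\tau\notin\{t_l\}$ and the mass $e^{(s-\tau)^2}$. Its weighted mass at the center $x$ is $e^{(x-\tau)(2s-x-\tau)}$. This tends exponentially to infinity when $s(x-\tau)>0$, in which case we call $s$ active. Otherwise it tends exponentially to zero.

Use $|j(l+1)-j(l)|$ atoms that switch between $t_l$ and $t_{l+1}$, negative if $j$ increases and positive if it decreases. There are at most $N(N-1)\le d-N$ of them. Add negative atoms that switch after $t_N$ until $d-j(1)$ atoms are active at $t_1$. Then exactly $d-j(l)$ are active at $t_l$.

At $x=t_l$, form a basis of $\mathcal H$ from the polynomials

$$u^i\prod_{s\text{ active}}(1-u/s),\qquad 0\le i<j(l),$$

and the Lagrange polynomials of the active set. Their values on the atoms grow at most polynomially in $Y$. The first group therefore converges in $\ell^2$ to the weighted monomials on the original atoms. The second, after normalization, converges to the active coordinate vectors.

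So on the original atoms $P_x$ tends to the projection onto the weighted polynomials of degree less than $j(l)$. Shrinking the original atoms by an affine map makes their Gaussian weights tend to one without changing the basis. By (2.1), we obtain (4.1) as a limit of compressions of $T$. □

The next lemma uses the duality of discrete orthogonal polynomials [17] and the idea of polynomial mappings [18].

**Lemma 4.2** *Reversals and lexicographically ordered tensor products of admissible bases are admissible.*

*Proof* By passing to limits, it suffices to consider bases that come from measures. Put $\Omega(u)=\prod_i(u-t_i)$. We have $\sum_ip(t_i)/\Omega'(t_i)=0$ for $\deg p\le N-2$. Hence the masses $1/(\nu_i\Omega'(t_i)^2)$ produce the orthogonal complements of the original spaces, up to coordinate signs. This proves the assertion on reversals.

For a product, let the first factor have atoms $t_l'$ and the second have the $N$ atoms $t_i$. Put the product mass at the solution of $\Omega(u)=\varepsilon t_l'$ near $t_i$. The polynomial $(\Omega(u)/\varepsilon)^au^b$, $0\le b<N$, has degree $aN+b$. Its value at that solution tends to $(t_l')^at_i^b$ as $\varepsilon\to0$. Gram–Schmidt orthogonalization gives the lexicographic product basis. □

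*Proof of Theorem 2.1* Let $s$ be a large integer, $K=4s^2$, $b=s^{-1/2}$, and $a=\sqrt{1-b^2}$. In $\mathbb R^{\{0,\dots,K\}}$, define

$$\xi_0=\delta_0,\qquad\xi_i=a\xi_{i-1}+b\delta_i,\qquad v_i=a\delta_i-b\xi_{i-1}.$$

The orthonormal basis $\mathcal B=(\xi_K,v_K,\dots,v_1)$ is admissible. Indeed, take masses $\xi_K(i)^2$ at $t_i=Y^i$, with $Y\to\infty$. The polynomial $(u/t_i)\prod_{l>i}(1-u/t_l)$ has degree $K-i+1$ and converges on the atoms to the indicator of $t_i$. Moreover,

$$\operatorname{span}(\xi_K,\delta_K,\dots,\delta_i)=\operatorname{span}(\xi_K,v_K,\dots,v_i).$$

For $1\le i,l\le K$,

$$v_i(l)=\begin{cases}-b^2a^{i-1-l},&l<i,\\ a,&l=i,\\0,&l>i.\end{cases}$$

Put $f=K^{-1/2}\sum_{i=1}^Kv_i$ and $g=K^{-1/2}\sum_{i=1}^K\delta_i$. Summing geometric series gives

$$\tau:=\frac1K\sum_{1\le l<i\le K}v_i(l)=-1-a+\varepsilon,\qquad\varepsilon=\frac{(1+a)(1-a^K)}{K(1-a)}\le\frac1s.$$

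Hence $\langle f,g\rangle=a+\tau=-1+\varepsilon$.

Take the tensor product of $2s$ bases, alternately $\mathcal B$ and its reversal. At the coordinate $(l_1,\dots,l_{2s})$, with all $l_i\ge1$, stop the sum (4.1) just before $v_{l_1}\otimes\dots\otimes v_{l_{2s}}$. At the other coordinates stop anywhere. Call the resulting operator $\mathcal S$.

Group the preceding basis vectors by the first position at which they differ from this tensor. In the pairing below, each earlier position contributes $a$ and each later one contributes $\langle f,g\rangle$. The position itself contributes $\tau$ if it is odd, and zero if it is even. Therefore

$$\langle\mathcal Sf^{\otimes2s},g^{\otimes2s}\rangle=\sum_{j=0}^{s-1}a^{2j}\,\tau\,(-1+\varepsilon)^{2s-2j-1}\ge s(1-1/s)^{3s}\ge cs.$$

Lemmas 4.1 and 4.2 apply whenever $(K+1)^{4s}\le d$. This allows $s\ge c\log d/\log\log d$. □

*Proof of Theorem 2.2* Fix a center $x$ and a set $\mathcal N$ of $d$ atoms with positive weight, called nodes. Put

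$$\mathcal V(u)=\tfrac12\log(\mu_uw_x(u))+\sum_{s\in\mathcal N\setminus\{u\}}\log|u-s|.$$

By Lagrange interpolation, $V_x$ is the graph of a matrix $Z:\ell^2(\mathcal N)\to\ell^2(S\setminus\mathcal N)$ with

$$|Z(u,s)|=e^{\mathcal V(u)-\mathcal V(s)}/|u-s|. \tag{4.2}$$

The corresponding off-diagonal block of $P_x$ is $Z(I+Z^*Z)^{-1}$. Suppose that $|S|\le3d$, that one entry of $Z$ has modulus one, and that all others have modulus at most $d^{-2}$. Then the corresponding entry of $P_x$ has modulus $1/2+o(1)$.

We arrange this for the entry $(1,x_j)$ at each of the centers $x_j=j/(2N)$, $1\le j\le N$. By (2.1), it will follow that

$$\|T\delta_1\|\ge c\sqrt N. \tag{4.3}$$

(i) Keep $L=\log d$ and $R=d^{1/(\beta-1)}$. For a large constant $Q$, set

$$b=\lceil QRL\rceil,\qquad N=\lfloor R^{\beta-2}/(Q^2L^2)\rfloor,$$

so that $Nb=o(d)$. Besides $1$ and the $x_j$, take $d-1$ atoms in $[-2R,-R]$, including disjoint groups $\mathcal L_1,\dots,\mathcal L_{N-1}$ of size $b+1$. In $[R,2R]$, take disjoint groups $\mathcal R_1,\dots,\mathcal R_{N-1}$ of size $b$. Keep all atoms at least $1/d$ apart.

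Let $\mathcal N_1$ consist of $x_1$ and all negative atoms, and put

$$\mathcal N_{j+1}=(\mathcal N_j\setminus\mathcal L_j)\cup\mathcal R_j\cup\{x_{j+1}\}.$$

Let $\mathcal V_j$ belong to the center $x_j$ and the nodes $\mathcal N_j$, and set $D_j(u)=\mathcal V_j(u)-\mathcal V_j(1)$. The increments $D_{j+1}-D_j$ do not depend on the masses.

Removing a negative node, or adding a node in $[R,2R]$, raises $D_j(x_i)$ by at least $c/R$. The other changes total $O(L)$. For large $Q$, therefore,

$$D_{j+1}(x_i)-D_j(x_i)\ge cb/R-CL\ge10L. \tag{4.4}$$

At a remote atom $u$, moving the center changes $D_j(u)$ by at least $cd/N\ge c'QbL$ in modulus, with the sign of $u$. Changing the nodes contributes $O(bL)$. For large $Q$, each increment is thus at least $20L$ on the right and at most $-20L$ on the left.

Set $\mu_1=1$, and choose the other masses so that

$$D_i(x_i)=-\log(1-x_i),\qquad D_i=10L\text{ on }\mathcal L_i,\qquad D_i=-10L\text{ on }\mathcal R_i.$$

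Give the remaining negative atoms very large masses. At the center $x_j$, all nodes other than $x_j$ now have $D_j\ge9L$, and all non-nodes other than $1$ have $D_j\le-9L$. By (4.2), $|Z(1,x_j)|=1$ and all other entries are at most $d^{-8}$ in modulus. Since $\sqrt N\ge cd^\gamma/L$, (4.3) proves (i).

(ii) Rescale so that $a=2$. Repeat the construction with $b=\lceil QL\rceil$, $N=\lfloor d/(2b+2)\rfloor$, and

$$\mathcal L_j\subset(x_j-2,x_{j+1}-2),\qquad\mathcal R_j\subset(x_j+2,x_{j+1}+2).$$

Put the remaining negative atoms in $(-5/4,-1)$. No separation of the remote atoms is needed now.

Inequality (4.4) holds with $R$ replaced by a constant, so we choose the masses of the $x_j$ as before. At the center $x_j$, the remote atoms with positive weight are exactly the remote nodes. Taking their masses sufficiently large makes their columns of $Z$ as small as required. Then (4.3) gives the lower bound $c\sqrt{d/L}$. □

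*Proof of Theorem 2.3* Let $N\ge d/(n+1)$ be the dimension of the polynomials of degree at most $k-1$. Choose $x_1,\dots,x_N$ close to the unit sphere, on distinct lines through the origin, and unisolvent for these polynomials, such that

$$\langle x_i,x_j\rangle<\tau|x_j|^2\qquad(i\ne j)$$

for some $\tau<1$. A small generic perturbation of distinct points on the sphere has these properties.

Give the origin and each $x_j$ mass one. For each $j$, add the $k$ points $s=lYx_j$, $1\le l\le k$, with masses $\exp(|s-\tau x_j|^\beta)$. As $Y\to\infty$, the weighted mass of such a point is at least $\exp(\varepsilon Y^{\beta-1})$ at the center $x_j$, and at most $\exp(-\varepsilon Y^{\beta-1})$ at every other $x_i$. Here $\varepsilon>0$ does not depend on $Y$.

Let $f$ be the indicator of the origin. Fix the center $x_j$, write $w=w_{x_j}(0)$, and let $p_Y$ be a fitted polynomial. Choose a linear form $\phi$ that vanishes at $x_j$ but at no other $x_i$. There is a polynomial $g_Y$ of degree at most $k-1$, with bounded coefficients, such that

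$$\prod_{l=1}^k\Big(1-\frac{\langle u,x_j\rangle}{lY|x_j|^2}\Big)-\phi(u)g_Y(u)$$

vanishes at all $x_i$ with $i\ne j$. It also vanishes at the points $lYx_j$, and tends to one at $0$ and $x_j$. Comparing $p_Y$ with its multiples shows that the weighted loss of $p_Y$ is at most

$$\min_t\{w(1-t)^2+t^2\}+o(1).$$

In particular, $p_Y(0)$ is bounded and $p_Y(lYx_j)\to0$. Interpolation along the line $\mathbb Rx_j$ gives $p_Y(x_j)-p_Y(0)\to0$. The loss is at least $w(1-p_Y(0))^2+p_Y(x_j)^2$, so

$$Tf(x_j)=p_Y(x_j)\longrightarrow\frac w{1+w}\ge c.$$

This holds for every $j$, while $\|f\|=1$. Hence $\|T\|\ge c\sqrt N\ge c'\sqrt d$ for large $Y$. □
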